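\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\spn}{\mathrm{sp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\QS}{Q_*}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Interior Policy Iteration: Monotone Value Estimates\\
with Sharp Error Bounds under Function Approximation}
\author{Claude}
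\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce Interior Reliable Policy Iteration (IRPI), which adds sharp a priori
error bounds to the guarantees of Reliable Policy Iteration (RPI;
\citealp{eshwar}). RPI's value estimates are monotone lower bounds, but its loss is
bounded only through the Bellman residual of its limit. We show that this loss can
be of the order of the horizon $H=1/(1-\gamma)$ even when every policy's Q-function
is arbitrarily well approximated. IRPI's estimates are also monotone lower bounds.
In addition, for any function class, its terminal Bellman \emph{optimality} residual
is at most $(1+\delta)\rho$, where $\rho$ is the Bellman \emph{evaluation} residual
of its last policy. The greedy policy then loses at most $(1+\delta)\gamma H\rho$.
Convergence is geometric and needs neither a coverage assumption nor knowledge of
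$\rho$. For methods built from black-box evaluations, we show that the loss bound is
optimal, including its constant, and that the number of evaluations needed for the
residual bound is optimal up to a logarithm. With $\epsilon$-accurate linear
critics, IRPI reaches loss $O(H\epsilon)$ in $\widetilde O(H)$ iterations while
carrying one parameter vector; earlier methods with this accuracy and speed carry
$\widetilde O(H)$ of them.
\end{abstract}

\section{INTRODUCTION}

Under Function Approximation (FA), Policy Iteration (PI) loses the two properties
that make it dependable: its values no longer increase, and it no longer converges to
the optimum. If each evaluation has error $\epsilon$, the policies can keep
oscillating, and their loss can be of order $H^2\epsilon$, where $H=1/(1-\gamma)$ is
the effective horizon \citep{ndp}. A satisfactory replacement should make monotone
progress and should end as close to the optimum as the evaluation error permits.

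\citet{eshwar} recently obtained monotone progress. Their Reliable Policy Iteration
(RPI) evaluates the policy $\mu_k$ over a function class $\cF$ by
\begin{equation}\label{e:RPI}
 f_{k+1}\in\arg\max\{\|f-f_k\| : f\in\cF,\ T_{\mu_k}f\ge f\ge f_k\}
\end{equation}
and then acts greedily. Its conservative variant, CRPI, mixes the greedy policy with
$\mu_k$. Their main result (Theorem~3.1 there) says that the $f_k$ are non-decreasing
lower bounds on $Q_{\mu_k}$, that under mild conditions the limit $f_\infty$ solves
the Bellman equation in at least one coordinate, and that
\begin{equation}\label{e:posteriori}
 \|\QS-Q_{\mu_\infty}\|_\infty\le H\,\|Tf_\infty-f_\infty\|_\infty .
\end{equation}
The theorem does not bound the right-hand side of \eqref{e:posteriori}. Their rate
for CRPI assumes that every constraint set in \eqref{e:RPI} has a greatest element
close to the true Q-function, and good approximation power does not imply this.

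This leaves two questions. (i) Can monotone lower bounds be combined with a terminal
residual as small as the policy-evaluation error? (ii) If so, what are the best
possible constant and number of evaluations?

The first answer is yes, although \eqref{e:RPI} has to be changed. Our contributions
are the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{Algorithm:} RPI moves to the boundary of its constraint set, and we show
that it can be trapped there however small the approximation error is
(Proposition~\ref{p:stall}). Interior RPI (IRPI, Algorithm~\ref{alg}) keeps slack in
every Bellman inequality and spends it at a controlled rate. Under linear FA, each
iteration is one linear program.

\item \textbf{IRPI Theoretical Guarantees:} IRPI has monotone lower bounds,
convergence and partial Bellman equality, as RPI does. It also satisfies
$\|Tf_\infty-f_\infty\|_\infty\le(1+\delta)\rho$, where $\rho$ is the evaluation
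residual of its last policy, and it converges geometrically
(Theorem~\ref{t:main}). Accurate critics speed it up by a factor $H$
(Theorem~\ref{t:fast}).

\item \textbf{Lower Bounds:} With black-box evaluation, the constant in the loss bound
is optimal and the iteration count is optimal up to a logarithm. Moreover, requiring
the \emph{true} Q-values to be coordinate-wise monotone raises the loss by a factor
of order $H$ (Theorem~\ref{t:lower}).
\end{enumerate}

\section{RELATED WORK}

The closest work is that of \citet{eshwar}. From it we take the setting, the use of
$T_\mu f\ge f$ as a certificate, and the list of properties to preserve. Other
relevant work falls into four groups.

\textbf{PI with Linear Horizon Dependence.} Non-stationary PI \citep{nonstat} and
Confident Approximate PI (CAPI; \citealp{capi}) reach loss $O(H\epsilon)$ in
$\widetilde O(H)$ iterations when the critics are $\epsilon$-accurate in the sup norm.
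Both store $\widetilde O(H)$ critics; \citet{scherrer14} discusses this trade-off
between memory and accuracy. Their guarantees concern the policy and do not supply a
member of $\cF$ with Bellman residual $O(\epsilon)$.

\textbf{PI with Averaged Critics.} Acting by a softmax of averaged critics is an
established idea \citep{evendar,dpp,politex}. Regret-type analyses of it give losses
that are linear in $H$, at sublinear rates \citep{vieillard}, also when errors are
measured by Bellman residuals \citep{xie}. Geometric rates are known for growing step
sizes. \citet{julan} obtain them in the tabular case together with a computable gap
certificate. With inexact critics, the error floor of \citet{johnson} is of order
$H^2\epsilon$. Our update has the form of the doubly smoothed PI of \citet{nanda},
whose FA analysis allows the values to drop by order $H\epsilon$ at each step. What we
add to this template is a temperature and a shift driven by the observed residuals,
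and an analysis that tracks the optimality residual of the average.

\textbf{Bellman Residual Minimization.} \citet{petrik} show that minimizing the
optimality residual over a linear class of state-value functions is NP-hard, and they
attack it by bilinear programming. Up to a shift, our evaluation step is that of the
$L_\infty$ approximate PI which they describe. We compete with the evaluation
residual in place of the global minimum, and this needs only linear programs. The
approximate linear program of \citet{alp} requires only that the optimal value be
approximable, but its policy guarantee depends on a suitable choice of weights.

\textbf{Newton and Monotone Schemes.} PI is Newton's method for the Bellman equation
\citep{puterman}, and damped and inexact versions appear in \citet{perolat} and
\citet{gargiani}. IRPI can be read as a damped inexact Newton method for a smoothed
equation. Turning residuals into bounds by constant shifts goes back to
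\citet{macqueen}, and \citet{sidford} use downward shifts to keep tabular value
iteration monotone under sampling noise.

\section{PROBLEM FORMULATION, PROPOSED ALGORITHM, AND MAIN RESULTS}

Section~\ref{s:setup} fixes notation and shows why RPI must be modified.
Section~\ref{s:irpi} presents IRPI with its guarantees, and Section~\ref{s:limits}
gives the lower bounds. Full proofs are in Section~\ref{s:sketch} and the appendices.

\subsection{Setup and Problem Formulation}\label{s:setup}

Consider an MDP with finite state and action sets $\cS$ and $\cA$ of sizes $S$ and
$A$, transition matrix $P\in\bR^{SA\times S}$, reward $r\in\bR^{SA}$ and discount
$\gamma\in[0,1)$. Put $H=1/(1-\gamma)$ and $\ell=1+\log A$. Policies are stationary
and may be stochastic. For $f\in\bR^{SA}$, let $\ip{\mu}{f}\in\bR^S$ have entries
$\sum_a\mu(a|s)f(s,a)$, and set
\[
 P_\mu f=P\ip{\mu}{f},\qquad T_\mu f=r+\gamma P_\mu f,\qquad
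 Tf=r+\gamma P\max_a f(\cdot,a).
\]
The fixed points of $T_\mu$ and $T$ are $Q_\mu$ and $\QS$, and
$V_\mu=\ip{\mu}{Q_\mu}$. The \emph{loss} of $\mu$ is $\|\QS-Q_\mu\|_\infty$. Vector
inequalities, strict or not, hold in every coordinate. A scalar $c$ used as a vector
means $c\ones$, and $\spn(x)=\max x-\min x$.

The FA class is any non-empty set $\cF\subseteq\bR^{SA}$. We allow one free bias
term and write $\cG=\cF+\bR\ones$. Thus $\cG=\cF$ for linear classes with a constant
feature and for networks with an output bias. Subtracting $Hc$ from $f$ adds $c$ to
both $T_\mu f-f$ and $Tf-f$. Hence the \emph{evaluation residual} of $\mu$ has two
equal expressions,
\[
 \rho(\mu):=\inf\{\|T_\mu g-g\|_\infty : g\in\cG,\ T_\mu g\ge g\}
 =\inf_{f\in\cF}\spn(T_\mu f-f).
\]
It is controlled by the usual error
$\epsilon(\mu):=\inf_{f\in\cF}\|Q_\mu-f\|_\infty$, because
$T_\mu f-f=(\bI-\gamma P_\mu)(Q_\mu-f)$ gives
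\begin{equation}\label{e:rho.eps}
 \rho(\mu)\le2(1+\gamma)\,\epsilon(\mu).
\end{equation}
It can be much smaller: for two absorbing states, one action and $\cF=\bR\ones$, we
have $\epsilon(\mu)=H\rho(\mu)/2$.

We want a monotone method whose loss is bounded in terms of these errors.
\citet{eshwar} observe that RPI can stagnate; in their example it does so at an
optimal policy. The next result shows that RPI and CRPI admit no bound that vanishes
with the approximation error. As in their paper, a norm is \emph{strictly monotone}
if $x\ge y\ge0$ and $x\ne y$ imply $\|x\|>\|y\|$.

\begin{proposition}[\textbf{RPI has no a priori bound}]\label{p:stall}
Let $\gamma\in(0,1)$ and $\epsilon>0$. There are an MDP with six states, two actions
and rewards in $[-1,1]$, a four-dimensional linear class $\cF\ni\ones$, and a policy
$\mu_0$ with the following properties. Every policy has $\epsilon(\mu)\le\epsilon$.
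Yet, for every $f_0\in\cF$ with $T_{\mu_0}f_0\ge f_0$ and every strictly monotone
norm, all policies generated by RPI or CRPI have loss at least $\gamma^2H/2$.
\end{proposition}

\subsection{Interior Reliable Policy Iteration (IRPI)}\label{s:irpi}

\begin{algorithm}[t]
\caption{Interior Reliable Policy Iteration (IRPI)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} class $\cF$, tolerance $\delta\in(0,1]$, step size $\beta$,
and $f^\circ\in\cG$, $u_0>0$ with $0\le Tf^\circ-f^\circ\le u_0/2$
\STATE Set $\theta=\delta/9$ and $h_0=f^\circ-H\theta u_0$
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{Estimate and Policy:} with $\tau_k=\theta u_k/\ell$, set
\[
 f_k=h_k-Hu_k/\theta,\qquad \mu_k(a|s)\propto\exp\big(h_k(s,a)/\tau_k\big)
\]
\STATE \textbf{Policy Evaluation:} obtain $(g_k,\rho_k)$ from
\begin{equation}\label{e:eval}
 \min_{g\in\cG,\ \rho\in\bR}\ \rho\qquad\text{s.t.}\qquad g\le T_{\mu_k}g\le g+\rho
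\end{equation}
\STATE \textbf{Stopping Test:} if $\rho_k\ge(1-4\theta)u_k$, set $K=k$ and return
$f_\infty=h_k+H\min(Th_k-h_k)$
\STATE \textbf{Improvement:}
\begin{equation}\label{e:update}
 h_{k+1}=(1-\beta)h_k+\beta(g_k-H\theta u_k),\qquad
 u_{k+1}=(1-\beta)u_k+\beta(\rho_k+3\theta u_k)
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} carries a running average $h_k$ of critics and a scalar $u_k$ that
tracks the Bellman residual of $h_k$. The estimate $f_k$ lies below $h_k$ by a reserve
proportional to $u_k$. As $u_k$ shrinks, the released reserve pays for any decrease in
$h_k$, so the constraint $f\ge f_k$ is no longer needed. Every valid initialization of
RPI is a valid $f^\circ$, and so is any $f\in\cF$ after a downward shift. With $d$
linear features, \eqref{e:eval} is a linear program with $d+2$ variables and $2SA$
constraints.

Our results require only that $(g_k,\rho_k)$ be \emph{feasible} for \eqref{e:eval}, so
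they cover inexact solvers. If $\cG$ is closed, the minimum is attained and one can
take $\rho_k=\rho(\mu_k)$. We put $K=\infty$ if the algorithm never stops.

\begin{theorem}[\textbf{IRPI properties with general FA}]\label{t:main}
Let $\cF\subseteq\bR^{SA}$ be non-empty and let $\beta=\theta^2/(H^2\ell)$. The
following hold for all finite $k\le K$.
\begin{enumerate}[leftmargin=*]
\item Program \eqref{e:eval} is feasible and $T_{\mu_k}f_k>f_k$. The vectors $h_k$ and
$f_k$, and the returned vector, lie in the convex hull of $\cG$. In particular, they
lie in $\cG$ if $\cF$ is convex.

\item $f_k\le h_k\le Q_{\mu_k}$, and $f_k<f_{k+1}$ if $k<K$.

\item Suppose $\bar\rho\ge0$ and $\rho_j\le\bar\rho$ for all $j<k$. With
$R_k:=2e^{-2\beta k/3}u_0+(1+2\delta/3)\bar\rho$,
\[
 0\le Th_k-h_k\le R_k,\qquad \|\QS-Q_{\mu_k}\|_\infty\le HR_k,\qquad
 \|\QS-f_k\|_\infty\le10HR_k/\delta .
\]

\item If $K=\infty$, then $f_k\to\QS$ geometrically. If $K<\infty$ and $\mu_\infty$ is
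greedy for $f_\infty$, then $f_K\le f_\infty\le Q_{\mu_\infty}$. Further,
$T_{\mu_\infty}f_\infty=Tf_\infty\ge f_\infty$ with equality in at least one
coordinate, and
\begin{equation}\label{e:main}
 \|Tf_\infty-f_\infty\|_\infty\le(1+\delta)\rho_K,\qquad
 \|\QS-Q_{\mu_\infty}\|_\infty\le(1+\delta)\frac{\gamma\rho_K}{1-\gamma}.
\end{equation}
\end{enumerate}
Consequently, if all $\rho_k\le\bar\rho$ with $\bar\rho>0$, then within
\begin{equation}\label{e:count}
 \Big\lceil\frac{3}{2\beta}\log\Big(2+\frac{6u_0}{\delta\bar\rho}\Big)\Big\rceil
 =O\Big(\frac{H^2\ell}{\delta^2}\log\Big(2+\frac{u_0}{\delta\bar\rho}\Big)\Big)
\end{equation}
iterations some $h_k$ has $0\le Th_k-h_k\le(1+\delta)\bar\rho$, and its greedy
policies have loss at most $(1+\delta)\gamma H\bar\rho$.
\end{theorem}

A feasible critic can differ from $Q_{\mu_k}$ by $H\rho_k$ in span. When it is closer,
the step can be $H$ times longer.

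\begin{theorem}[\textbf{Faster rate with accurate critics}]\label{t:fast}
Suppose also that $\spn(g_k-Q_{\mu_k})\le\rho_k$ for all $k$. Then
Theorem~\ref{t:main} holds with $\beta=\theta^2/(H\ell)$, and so with $H$ in place of
$H^2$ in \eqref{e:count}. In particular, given $\epsilon>0$ and critics
$\widehat Q_k\in\cF$ with $\|\widehat Q_k-Q_{\mu_k}\|_\infty\le\epsilon$, one may use
$g_k=\widehat Q_k-(1+\gamma)H\epsilon$ and $\rho_k=2(1+\gamma)\epsilon$. For
$\delta=1$, this gives residual at most $8\epsilon$ and loss at most $8H\epsilon$
within $O(H\ell\log(2+u_0/\epsilon))$ iterations.
\end{theorem}

For a non-convex class, $h_k$ is a weighted ensemble of critics. The monotone estimates
can still be kept in $\cG$, at the price of a larger constant.

\begin{proposition}[\textbf{Estimates within a non-convex class}]\label{p:proper}
Under either theorem, the run yields a non-decreasing sequence $\hat f_k\in\cG$,
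$k\le K$, such that
\[
 T\hat f_k\ge\hat f_k,\qquad \hat f_k\le Q_{\mu_k},\qquad
 \|\QS-\hat f_k\|_\infty\le9HR_k .
\]
If $K<\infty$, then $\|\QS-\hat f_K\|_\infty\le17H\rho_K$. The same bounds hold for
the loss of any policy that is greedy for the corresponding estimate.
\end{proposition}

\textbf{Discussion}: Three consequences deserve mention.
\begin{enumerate}[leftmargin=*]
\item \textbf{Control costs no more residual than evaluation}. Letting $\delta$ and the
solver tolerance tend to zero gives, for every convex $\cF$,
\[
 \inf_{f\in\cF}\spn(Tf-f)\le\sup_\mu\inf_{f\in\cF}\spn(T_\mu f-f).
\]
The left side is a non-convex problem. IRPI meets this bound up to a factor $1+\delta$
by solving a number of convex programs that does not depend on $S$.

\item \textbf{No uniform approximation assumption}. Bound \eqref{e:main} involves only
the last policy. With exact solves, IRPI can stop at a large residual only by
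exhibiting a policy that no member of $\cF$ evaluates well.

\item \textbf{Separation from RPI}. On the instance of Proposition~\ref{p:stall}, RPI
loses at least $\gamma^2H/2$. By \eqref{e:rho.eps}, IRPI with exact solves loses at
most $8H\epsilon$, and $\epsilon$ is arbitrarily small.
\end{enumerate}

\begin{remark}
\textbf{Comparison with \citet{eshwar}.} Statements 1, 2 and 4 of
Theorem~\ref{t:main} give the counterparts of their Theorem~3.1. Statement 3 and
\eqref{e:main} have no counterpart there. Their Theorem~3.12 gives an $O(1/k)$ rate to
a floor of order at least $\sqrt{\gamma R_{\max}H^3\epsilon}/\Delta$, where $R_{\max}$
is the largest reward and $\Delta$ is an assumed lower bound on occupancy
probabilities. Its hypotheses provide, for each $\mu$, some $f\in\cF$ with
$f\le T_\mu f\le Q_\mu\le f+\epsilon$, so $\rho(\mu)\le\epsilon$. From this consequence
alone, IRPI reaches loss $(1+\delta)\gamma H\epsilon$ at a geometric rate, in the sup
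norm and without $\Delta$.
\end{remark}

\begin{remark}
\textbf{Comparison with \citet{capi}.} With $\epsilon$-accurate linear critics,
Theorem~\ref{t:fast} matches the order of CAPI's loss, and matches its iteration count
up to logarithms. It carries one parameter vector in place of $\widetilde O(H)$, and
it adds monotone lower bounds and an $O(\epsilon)$ residual. When only the evaluation
residual $\rho$ is known to be small, CAPI's guarantee is $O(H^2\rho)$ and that of
Theorem~\ref{t:main} is $O(H\rho)$. On the other hand, CAPI evaluates only
deterministic policies, and its true values are monotone. We claim neither for IRPI.
\end{remark}

Both theorems rest on a recursion for a smoothed residual. For a distribution $p$ on
$\cA$, let $\kappa(p)=\log A+\sum_ap_a\log p_a\in[0,\log A]$. Applied to policies,
$\kappa$ and $\KL$ act state by state and give vectors in $\bR^S$. Define
\[
 z_k:=T_{\mu_k}h_k-h_k-\gamma\tau_kP\kappa(\mu_k).
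\]

\begin{lemma}[Residual Recursion]\label{l:rec}
Let $\beta\in(0,1)$. For finite $k\le K$,
\begin{equation}\label{e:sandwich}
 z_k\le T_{\mu_k}h_k-h_k\le Th_k-h_k\le z_k+\theta u_k .
\end{equation}
For $k<K$, we have $(1-\beta)u_k\le u_{k+1}\le(1-\beta\theta)u_k$ and
\begin{equation}\label{e:rec}
 0\le z_{k+1}-(1-\beta)z_k\le\beta(\rho_k+\theta u_k)
 +\gamma\tau_{k+1}P\,\KL(\mu_k\|\mu_{k+1}).
\end{equation}
\end{lemma}

\subsection{Limits of Black-Box Evaluation}\label{s:limits}

An explicitly given MDP can be solved exactly, so lower bounds need an access model. A
\emph{black-box method} knows $P$, $\gamma$ and $\cF$. It learns about $r$ only by
submitting policies and receiving solutions of \eqref{e:eval}. Given its
initialization, IRPI is such a method, apart from the final constant shift, which
affects neither the greedy policy nor the span of the residual.

\begin{theorem}[\textbf{Lower bounds}]\label{t:lower}
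Let $\gamma\in(0,1)$, $\rho>0$ and $A\ge2$, and consider any deterministic black-box
method. Each statement below holds on some instance in which $\cF\ni\ones$ is linear,
$\rho(\mu)=\rho$ for every $\mu$, and every answer is an exact minimizer of
\eqref{e:eval}.
\begin{enumerate}[leftmargin=*]
\item The output policy has loss at least $(1-1/A)\gamma H\rho$.

\item Fix $n\ge1$ and let $m=\lfloor\log_2A\rfloor$. Every $f$ in the linear span of
$\ones$ and the first $n$ answers satisfies
\[
 \spn(Tf-f)\ge\rho\Big(1+\min\Big\{1,\frac{\gamma^2H}{8\sqrt{\lceil n/m\rceil}}\Big\}\Big).
\]

\item If the method is given a policy $\mu_0$ and always outputs a stationary $\mu$
with $Q_\mu\ge Q_{\mu_0}$, then its loss is at least $\gamma^2H^2\rho/4$.
\end{enumerate}
\end{theorem}

\begin{remark}
Statement 1 shows that the factor $\gamma H$ in \eqref{e:main} is the best possible
uniformly in $A$. By Statement 2, combining critics linearly to get residual
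$(1+\delta)\rho$, with $\delta<1$, takes at least
$m\big(\gamma^4H^2/(64\delta^2)-1\big)$ evaluations. On that instance IRPI can start
from the first answer with $u_0=4H\rho$. So, for $\gamma\ge1/2$ and large $H/\delta$,
\eqref{e:count} is tight in $H$, $A$ and $\delta$ up to the factor $\log(H/\delta)$.
This statement concerns the residual and makes no claim about the loss.
\end{remark}

\begin{remark}
\citet[Remark~3.10]{eshwar} point out that improvement of the true values would be
preferable to improvement of estimates. By Statement 3, the coordinate-wise version
costs a factor of order $H$ in this model, and CAPI attains that order. For one fixed
initial distribution $\nu$ on $\cS\times\cA$, it costs only a constant factor. Keep an
incumbent $\mu_j$, initially $\mu_0$, and replace it by $\mu_k$ when
$\nu^\top g_k\ge\nu^\top g_j+H\rho_j$. Since $g_i\le Q_{\mu_i}\le g_i+H\rho_i$ for all
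$i$, the incumbent's true return never decreases and is at least
$\nu^\top Q_{\mu_k}-2H\max_{i\le k}\rho_i$.
\end{remark}

\section{PROOF SKETCHES}\label{s:sketch}

We outline the arguments for Theorems~\ref{t:main} and \ref{t:fast} and prove
Lemma~\ref{l:rec} in full. Appendix~\ref{a:proofs} has the remaining details. Whenever
$k$ is fixed, we drop it from the notation and mark index $k+1$ by a prime.

\begin{proof}[Sketch of Proof of Theorem~\ref{t:main}]
All four statements follow from the invariant $0\le z_k\le u_k$. In \eqref{e:rec}, the
residual contracts by $1-\beta$ and the evaluation error enters with weight $\beta$, so
the error is not amplified. The $\KL$ term must therefore be kept of order
$\beta\theta u$. The invariant gives $\spn(g-h)\le2Hu$, and the main part of that term
is then of order $\beta^2H^2u^2/\tau$. This determines $\beta$. For monotonicity, $h$
falls by less than $\beta Hu$ in one step, while the reserve $Hu/\theta$ shrinks by at
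least $\beta Hu$. Finally, the algorithm stops only when $u\le\rho/(1-4\theta)$, which
gives \eqref{e:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rec}]
Let $x\in\bR^A$ and $p\propto e^{x/\tau}$. Substituting $x=\tau\log p+\text{const}$
gives the Gibbs identity: for any distribution $q$,
\begin{equation}\label{e:gibbs}
 \ip{p}{x}-\tau\kappa(p)=\ip{q}{x}-\tau\kappa(q)+\tau\KL(q\|p).
\end{equation}
Taking for $q$ a point mass at a maximizer of $x$, we get
\begin{equation}\label{e:softmax}
 \max x-\tau\log A\le\ip{p}{x}-\tau\kappa(p)\le\ip{p}{x}\le\max x .
\end{equation}
Since $\tau\log A\le\theta u$, this proves \eqref{e:sandwich}.

Now let $k<K$. Then $0\le\rho<(1-4\theta)u$, and the bounds on $u'$ follow from
\eqref{e:update}. Next,
\begin{align*}
 z'&\overset{(a)}{=}T_\mu h'-h'-\gamma\tau'P\kappa(\mu)+\gamma\tau'P\,\KL(\mu\|\mu')\\
 &\overset{(b)}{=}(1-\beta)z+\beta(T_\mu g-g)
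 +\Big[\beta\theta u-\gamma\big(\tau'-(1-\beta)\tau\big)P\kappa(\mu)\Big]
 +\gamma\tau'P\,\KL(\mu\|\mu'),
\end{align*}
where (a) is \eqref{e:gibbs} at temperature $\tau'$ with $p=\mu'(\cdot|s)$ and
$q=\mu(\cdot|s)$, while (b) uses \eqref{e:update} and the fact that
$f\mapsto T_\mu f-f$ is affine. The bounds on $u'$ give
$0\le\tau'-(1-\beta)\tau\le\beta\tau$, so the bracket lies between $0$ and
$\beta\theta u$. As $0\le T_\mu g-g\le\rho$, we obtain \eqref{e:rec}.
\end{proof}

\begin{proof}[Sketch of Proof of Theorem~\ref{t:fast}]
With the longer step, a single $\KL$ term can be too large. However, when the critic is
accurate, a large change of policy forces a gain in the true values. We charge the
$\KL$ term to this gain by using the stronger invariant
$z_k+2\beta(\QS-Q_{\mu_k})\le u_k$.
\end{proof}

\section{CONCLUSION}

Keeping slack in the Bellman inequalities lets PI produce monotone lower bounds and
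finish with an optimality residual within a factor $1+\delta$ of its evaluation
residual. For black-box evaluation, the resulting loss bound is sharp and the iteration
count is nearly so. Three limitations remain. The evaluation step is model-based and
uses the sup norm. For non-convex classes, the softmax policies use an ensemble of
critics. Finally, the error depends on the last policy visited, and it can be large
even when $\QS$ itself is well approximated. We have not tested IRPI empirically.

\appendix

\section{PROOFS}\label{a:proofs}

We first record the standard passage from residuals to values.

\begin{claim}\label{c:basic}
(i) If $0\le T_\mu g-g\le\rho$, then $g\le T_\mu g\le Q_\mu\le g+H\rho$.
(ii) If $0\le Th-h\le R$ and $\bar\mu$ is greedy for $h$, then
$h\le Th\le Q_{\bar\mu}\le\QS\le Th+\gamma HR\le h+HR$.
\end{claim}
\begin{proof}
Part (i) follows from $Q_\mu-g=\sum_{t\ge0}\gamma^tP_\mu^t(T_\mu g-g)$. Since
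$T_{\bar\mu}h=Th$, it also gives $h\le Th\le Q_{\bar\mu}$ in (ii). Further,
$T(h+HR)=Th+\gamma HR\le h+HR$. So the iterates $T^n(h+HR)$ decrease to $\QS$, and
$\QS\le Th+\gamma HR$.
\end{proof}

In both theorems, $\theta\le1/9$ and $\beta\le1/81$. By Lemma~\ref{l:rec}, for $k<K$,
\begin{equation}\label{e:tau}
 \tau/2\le(1-\beta)\tau\le\tau'\le\tau .
\end{equation}
The initialization gives $\theta u_0\le Th_0-h_0\le(\theta+\frac12)u_0$, so
\eqref{e:sandwich} yields
\begin{equation}\label{e:base}
 0\le z_0\le(\theta+\tfrac12)u_0 .
\end{equation}
By \eqref{e:rec}, $z_k\ge0$ for all $k$. Hence, \emph{whenever} $z_k\le u_k$,
\eqref{e:sandwich} and Claim~\ref{c:basic} give
\begin{equation}\label{e:conseq}
 0\le T_{\mu_k}h_k-h_k\le Th_k-h_k\le(1+\theta)u_k,\qquad
 h_k\le Q_{\mu_k}\le\QS\le h_k+(1+\theta)Hu_k .
\end{equation}
Since $g_k\le Q_{\mu_k}\le g_k+H\rho_k$, we then also have
\begin{equation}\label{e:g.h}
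 -H\rho_k\le g_k-h_k\le(1+\theta)Hu_k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\textbf{Step 1: The invariant $z_k\le u_k$.} It holds for $k=0$ by \eqref{e:base}.
Suppose it holds for some $k<K$, and fix a state. At that state,
$\mu'\propto\mu e^y$ with
\[
 y=\frac{\beta}{\tau'}(g-h)+\Big(\frac1{\tau'}-\frac1\tau\Big)h,
 \qquad\text{so}\qquad
 \KL(\mu\|\mu')=\log\ip{\mu}{e^{\,y-\ip{\mu}{y}}}.
\]
By \eqref{e:softmax}, $h-\ip{\mu}{h}\le\tau\log A$, which bounds the centered second
part of $y$. For the first part we use Hoeffding's lemma: a random variable $Y$ with
range of length $L$ has $\log\bE e^{Y-\bE Y}\le L^2/8$. Therefore
\[
 \tau'\KL(\mu\|\mu')\le(\tau-\tau')\log A+\frac{\beta^2\spn(g-h)^2}{8\tau'}
 \overset{(a)}{\le}\beta\theta u+\frac{\beta^2H^2u^2}{\tau}
 \overset{(b)}{=}2\beta\theta u .
\]
Here (a) uses \eqref{e:tau} and $\spn(g-h)\le2Hu$, which follows from \eqref{e:g.h} and
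$\rho<(1-4\theta)u$, while (b) uses the values of $\tau$ and $\beta$. Now
\eqref{e:rec} gives $z'\le(1-\beta)u+\beta(\rho+3\theta u)=u'$.

Thus \eqref{e:conseq} and \eqref{e:g.h} hold for all finite $k\le K$. The remaining
steps do not use the particular value of $\beta$.

\textbf{Step 2: Statements 1 and 2.} Any $f\in\cF$, shifted far enough down and paired
with a large $\rho$, is feasible for \eqref{e:eval}. By \eqref{e:conseq},
$T_{\mu_k}f_k-f_k\ge u_k/\theta>0$ and $f_k\le h_k\le Q_{\mu_k}$. The convex hull of
$\cG$ is closed under constant shifts, so by induction it contains all the iterates and
the returned vector. For $k<K$, \eqref{e:g.h} and $u-u'\ge\beta\theta u$ give
\[
 f'-f=\beta(g-h-H\theta u)+\frac H\theta(u-u')
 \ge\beta H(u-\rho-\theta u)\ge3\beta H\theta u>0 .
\]

\textbf{Step 3: Statement 3.} By \eqref{e:update},
$u_{j+1}=(1-\beta(1-3\theta))u_j+\beta\rho_j$. As $1-3\theta\ge2/3$,
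\[
 u_k\le e^{-2\beta k/3}u_0+\frac{\bar\rho}{1-3\theta}.
\]
For $\theta\le1/9$ we have $(1+\theta)/(1-3\theta)\le1+6\theta=1+2\delta/3$. Hence
$(1+\theta)u_k\le R_k$. The first two bounds now follow from \eqref{e:conseq}. So does
the third, since $0\le\QS-f_k\le HR_k(1+1/\theta)\le10HR_k/\delta$.

\textbf{Step 4: Statement 4.} If $K=\infty$, then $u_k\le(1-\beta\theta)^ku_0$ and
$0\le\QS-f_k\le H(1+\theta+1/\theta)u_k$, which proves geometric convergence. Let
$K<\infty$ and put $c=\min(Th_K-h_K)\ge0$. Then $f_\infty=h_K+Hc\ge f_K$. Also,
$Tf_\infty-f_\infty=Th_K-h_K-c$ is non-negative and vanishes in some coordinate. By the
stopping test,
\begin{equation}\label{e:stop}
 Th_K-h_K\le(1+\theta)u_K\le\frac{1+\theta}{1-4\theta}\,\rho_K
 \le(1+9\theta)\rho_K=(1+\delta)\rho_K .
\end{equation}
This proves the residual bound. Claim~\ref{c:basic}(ii), applied to $f_\infty$, gives
$f_\infty\le Q_{\mu_\infty}$ and the loss bound.

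Finally, let $n$ be the integer in \eqref{e:count}. If $n\le K$, then
$R_n\le(1+\delta)\bar\rho$. Otherwise \eqref{e:stop} applies. In both cases
Claim~\ref{c:basic}(ii) bounds the loss of the greedy policies.
\end{proof}

For Theorem~\ref{t:fast}, we need an inequality that controls the pull of the entropy
term.

\begin{lemma}\label{l:entropy}
Let $p$ and $q$ be distributions on $\cA$ with full support, and let
$J=\KL(p\|q)+\KL(q\|p)$. Then $\|q-p\|_1\le\sqrt J$ and
$-\ip{q-p}{\log p}\le J+\ell\sqrt J$.
\end{lemma}
\begin{proof}
The first bound is Pinsker's inequality applied to both divergences. For the second,
$J=\sum_a(q_a-p_a)\log(q_a/p_a)$. Each term is non-negative, and is at least
$(q_a-p_a)^2/q_a$ when $q_a>p_a$. By the Cauchy--Schwarz inequality,
\[
 -\ip{q-p}{\log p}-J=\sum_a(q_a-p_a)\log\frac1{q_a}
 \le\sum_{a:\,q_a>p_a}(q_a-p_a)\log\frac e{q_a}
 \le\sqrt J\Big(\sum_aq_a\log^2\frac e{q_a}\Big)^{1/2}.
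\]
The function $\log^2$ is concave on $[e,\infty)$. By Jensen's inequality, the last sum
is at most $\log^2(eA)=\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fast}]
Let $G_k=\QS-Q_{\mu_k}\ge0$. We prove by induction that
\begin{equation}\label{e:inv2}
 z_k+2\beta G_k\le u_k .
\end{equation}
This implies $z_k\le u_k$, after which Steps 2--4 above apply unchanged. Whenever
$z_k\le u_k$, \eqref{e:conseq} gives
\begin{equation}\label{e:G}
 2\beta G_k\le2\theta^2(1+\theta)u_k\le\theta u_k .
\end{equation}
Together with \eqref{e:base}, this proves \eqref{e:inv2} for $k=0$. Now suppose
\eqref{e:inv2} holds for some $k<K$.

Put $\eta=\beta/\tau'$ and $\alpha=1-(1-\beta)\tau/\tau'$. By \eqref{e:tau},
$\alpha\in[0,\beta]$. At each state, \eqref{e:update} gives
$\log\mu'-\log\mu=\eta g-\alpha\log\mu+\text{const}$. Define the state-indexed vectors
$J=\KL(\mu\|\mu')+\KL(\mu'\|\mu)$ and $D=\ip{\mu'-\mu}{Q_\mu}$. By
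Lemma~\ref{l:entropy} and $\spn(g-Q_\mu)\le\rho$,
\[
 J=\eta\ip{\mu'-\mu}{g}-\alpha\ip{\mu'-\mu}{\log\mu}
 \le\eta D+\frac{\eta\rho}2\sqrt J+\alpha J+\alpha\ell\sqrt J .
\]
We have $\alpha\le1/4$, $\alpha\ell/\eta\le\tau'\ell\le\theta u$ and
$\rho/2+\theta u\le u/2$. Hence, using the AM--GM inequality in the second step,
\[
 D\ge\frac{3J}{4\eta}-\frac u2\sqrt J\ge\frac J{2\eta}-\frac{\eta u^2}4 .
\]
Since $T_{\mu'}Q_\mu-Q_\mu=\gamma PD$ and $J\ge0$, it follows that
\[
 G-G'=Q_{\mu'}-Q_\mu=\sum_{t\ge0}\gamma^tP_{\mu'}^t\,\gamma PD
 \ge\frac\gamma{2\eta}PJ-\frac{H\eta u^2}4 .
\]
Multiply by $2\beta=2\eta\tau'$. Because
$\eta\le2\beta/\tau=2\theta/(Hu)$, we obtain
\[
 \gamma\tau'P\,\KL(\mu\|\mu')\le\gamma\tau'PJ\le2\beta(G-G')+\beta\theta u .
\]
Substituting this in \eqref{e:rec}, and then using \eqref{e:inv2} and \eqref{e:G},
gives
\[
 z'+2\beta G'\le(1-\beta)(z+2\beta G)+2\beta^2G+\beta(\rho+2\theta u)
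 \le(1-\beta)u+\beta(\rho+3\theta u)=u' .
\]
This completes the induction.

For the last claim, $\|T_{\mu_k}\widehat Q_k-\widehat Q_k\|_\infty\le(1+\gamma)\epsilon$.
So the stated pair is feasible for \eqref{e:eval}, and
$\spn(g_k-Q_{\mu_k})\le2\epsilon\le\rho_k\le4\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:proper}]
Let $k_0=0$ and $\hat g_0=f^\circ$. Given $k_m$, let $k_{m+1}$ be the first $k<K$ with
$u_k\le u_{k_m}/2$, if there is one, and let $\hat g_{m+1}=g_{k_{m+1}}$. For every $m$,
\[
 T\hat g_m\ge\hat g_m\qquad\text{and}\qquad\QS-2Hu_{k_m}\le\hat g_m\le\QS .
\]
For $m=0$ this follows from the initialization and Claim~\ref{c:basic}(ii). For
$m\ge1$ it follows from $Tg_k\ge T_{\mu_k}g_k\ge g_k$ and
$0\le\QS-g_k\le(1+\theta)Hu_k+H\rho_k\le2Hu_k$, which hold for $k<K$.

Set $\hat f_k=\hat g_m-2Hu_{k_m}$, where $m$ is the largest index with $k_m\le k$. Then
$\hat f_k\in\cG$, $T\hat f_k\ge\hat f_k$, and
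\[
 \QS-4Hu_{k_m}\le\hat f_k\le\QS-2Hu_{k_m}\le Q_{\mu_k},
\]
where the last step uses \eqref{e:conseq} and $u_k\le u_{k_m}$. Since
$4u_{k_{m+1}}\le2u_{k_m}$, the sequence $(\hat f_k)$ is non-decreasing. If $k<K$ or
$k=0$, then $u_{k_m}<2u_k$. If $k=K\ge1$, then $u_{k_m}<2u_{K-1}\le\frac94u_K$. In all
cases $\QS-\hat f_k\le9Hu_k$. Now use $u_k\le R_k$ and $u_K\le\frac95\rho_K$. By
Claim~\ref{c:basic}(ii), the Q-function of a policy that is greedy for $\hat f_k$ lies
between $\hat f_k$ and $\QS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Each instance contains two isolated absorbing states $o$ and $o'$, with rewards $0$ and
$\rho$ under all actions. The class $\cF$ consists of all functions that are constant
on $\{o,o'\}\times\cA$. For $f\in\cF$, the residuals at $o$ and $o'$ differ by $\rho$,
so $\rho(\mu)\ge\rho$. In each construction we give, for every $\mu$, an answer $g$
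that vanishes at $o$ and $o'$ and has $0\le T_\mu g-g\le\rho$. Thus $\rho(\mu)=\rho$,
and the answers are exact minimizers.

\textbf{Statement 1.} Add one absorbing state $s$, at which an unknown action $a^*$
pays $\rho$ and the others pay $0$. The answer $g=0$ is always valid, so the output
$\mu$ does not depend on $a^*$. Choose $a^*$ with $\mu(a^*|s)\le1/A$. Then
$\QS-Q_\mu=\gamma H\rho(1-\mu(a^*|s))$ at $s$.

\textbf{Statement 2.} We adapt the block argument for online regret lower bounds
\citep{bendavid}. Add an absorbing state $v$ with reward $4\rho$. For $i=1,\dots,N$,
add states $p_i$, $s_i$ and $y_{i,a}$, $a\in\cA$. Every action at $p_i$ pays $\rho$ and
leads to $s_i$. Action $a$ at $s_i$ pays $0$ and leads to $y_{i,a}$, which is absorbing
with reward $\rho/2$.

Fix a surjection $a\mapsto(a^1,\dots,a^m)$ from $\cA$ onto $\{\pm1\}^m$. Split
$\{1,\dots,n\}$ into blocks $B_1,\dots,B_m$, possibly empty, of size at most
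$q=\lceil n/m\rceil$. Let $\sigma_{k,i}$ be independent uniform signs, and set
$\xi_{k,i}(a)=a^b\sigma_{k,i}$ for $k\in B_b$. When the $k$-th policy $\mu_k$ is
submitted, put $X_{k,i}=\sum_a\mu_k(a|s_i)\xi_{k,i}(a)$ and answer with
\begin{align*}
 g_k(y_{i,a},\cdot)&=\tfrac12H\rho\,\xi_{k,i}(a), &
 g_k(s_i,a)&=\tfrac12\gamma H\rho\,\xi_{k,i}(a),\\
 g_k(p_i,\cdot)&=\tfrac12\gamma^2H\rho\,X_{k,i}, &
 g_k(v,\cdot)&=4H\rho .
\end{align*}
The residual $T_{\mu_k}g_k-g_k$ is $0$ or $\rho$ at $y_{i,a}$, is $0$ at $s_i$ and $v$,
and is $\rho$ at $p_i$. So the answer is valid.

Given the earlier rounds, $X_{k,1},\dots,X_{k,N}$ are independent, centered and bounded
by $1$. Their average therefore has second moment at most $1/N$. Let
$\omega=1/(30\sqrt q)$. By Chebyshev's inequality and the law of large numbers, for $N$
large enough (depending only on $n$ and $q$) there is a realization of the signs such
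that
\begin{itemize}
\item $|N^{-1}\sum_iX_{k,i}|\le\omega$ for every $k\le n$, and
\item the empirical law of the vectors $(\sigma_{1,i},\dots,\sigma_{n,i})$ is within
$\ell_1$-distance $\omega$ of the uniform law on $\{\pm1\}^n$.
\end{itemize}
Fix such a realization. Constant shifts do not change $\spn(Tf-f)$, so let
$f=\sum_k\lambda_kg_k$. Then $Tf-f$ equals $0$ at $o$, equals
$4\rho(1-\sum_k\lambda_k)$ at $v$, and equals $\rho+\frac12\gamma^2H\rho\,W_i$ at
$p_i$, where
\[
 W_i=\max_a\sum_k\lambda_k\xi_{k,i}(a)-\sum_k\lambda_kX_{k,i}
 =\sum_{b=1}^m\Big|\sum_{k\in B_b}\lambda_k\sigma_{k,i}\Big|-\sum_k\lambda_kX_{k,i}.
\]
If $\|\lambda\|_1\le1/2$, the residual at $v$ is at least $2\rho$ and we are done.
Suppose $\|\lambda\|_1>1/2$. A weighted sum $Y$ of independent uniform signs has
$\bE Y^4\le3(\bE Y^2)^2$, so H\"older's inequality gives
$\bE|Y|\ge(\bE Y^2/3)^{1/2}$. Hence
\[
 \frac1N\sum_iW_i\ge\sum_b\frac{\|\lambda_{B_b}\|_2}{\sqrt3}-2\omega\|\lambda\|_1
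 \ge\|\lambda\|_1\Big(\frac1{\sqrt{3q}}-2\omega\Big)\ge\frac1{4\sqrt q}.
\]
So the residual at some $p_i$ is at least $\rho(1+\gamma^2H/(8\sqrt q))$.

\textbf{Statement 3.} As in robust baseline improvement \citep{baseline}, the output
must be safe for every reward consistent with the answers. Choose $L$ with
$\gamma^L\le1/2$. Add states $0,\dots,L$ and absorbing states $L+1,y_0,\dots,y_L$. At
$i\le L$, one action, \textsf{go}, pays $c=\gamma H\rho/2$ and leads to $i+1$. All
other actions pay $0$ and lead to $y_i$. Let $\mu_0$ never play \textsf{go}. In the
instance $M_0$, the added absorbing states pay $0$. The instance $M_i$, $1\le i\le L$,
differs only in that $y_i$ pays $\rho$. Answer each policy with its Q-function in
$M_0$, reset to zero at $o'$. This answer is valid in all $L+1$ instances, so the
method outputs the same $\mu$ in all of them.

Suppose $\mu$ plays \textsf{go} with positive probability somewhere in
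$\{1,\dots,L\}$. Let $i$ be the largest such state and $p>0$ that probability. In
$M_i$,
\[
 V_\mu(i)=(1-p)\gamma H\rho+pc<\gamma H\rho=V_{\mu_0}(i).
\]
Then $Q_\mu(i-1,\textsf{go})<Q_{\mu_0}(i-1,\textsf{go})$, a contradiction. Therefore,
in $M_0$, we have $V_\mu(1)=0$ and
$(\QS-Q_\mu)(0,\textsf{go})=\gamma cH(1-\gamma^L)\ge\gamma^2H^2\rho/4$.
\end{proof}

\section{STAGNATION OF RPI UNDER VANISHING APPROXIMATION ERROR}

This section proves Proposition~\ref{p:stall}.

\paragraph{MDP description.} The states are $w,x,y,o_1,o_2,o_3$ and the actions are $0$
and $1$. Each $o_j$ is absorbing. Both actions at $w$ lead to $x$. At $x$ and at $y$,
action $0$ leads to $o_1$ and action $1$ leads to $y$. The only non-zero rewards are
$r(x,1)=-\gamma/2$ and $r(y,1)=1$. The policy $\mu_0$ always plays $0$, so
$V_{\mu_0}=0$ and $Q_{\mu_0}=r$.

\paragraph{Function class.} Let $I_x$ and $I_y$ be the indicators of the state-action
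pairs that lead to $x$ and to $y$, and let $E_j$ be the indicator of
$\{o_j\}\times\cA$. With $t=\epsilon/H$, take
\[
 \cF=\mathrm{span}\{\ones,\ r,\ I_x+tE_2,\ I_y+tE_3\}.
\]
Every policy has $Q_\mu=r+\gamma V_\mu(x)I_x+\gamma V_\mu(y)I_y$ and
$\|V_\mu\|_\infty\le H$. Using the same coefficients in $\cF$ shows that
$\epsilon(\mu)\le tH=\epsilon$.

\paragraph{Behavior of RPI and CRPI.} At $k=0$, the vector $r=Q_{\mu_0}$ is feasible
for \eqref{e:RPI} and dominates every feasible vector. Strict monotonicity of the norm
gives $f_1=r$. Suppose $f_k=r$, and let
$f=c_0\ones+c_1r+c_2(I_x+tE_2)+c_3(I_y+tE_3)$ be feasible at iteration $k$. Then
$r\le f\le Q_{\mu_k}$, and both bounds vanish at $o_1$, $o_2$ and $o_3$. This forces
$c_0=c_2=c_3=0$. Since $r$ takes both signs, $c_1r\ge r$ forces $c_1=1$. Hence $f_k=r$
for all $k\ge1$.

The only greedy action for $r$ at $x$ is $0$, which is also the action of $\mu_0$. So
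every policy of RPI, and every policy of CRPI under any mixing weights, plays $0$ at
$x$ and has $Q_{\mu_k}(w,\cdot)=0$. In contrast,
$\QS(w,\cdot)=\gamma(\gamma H-\gamma/2)\ge\gamma^2H/2$. \qed

\end{document}
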